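# Efficient Linear Classification under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction with adversarial injections, a learner receives i.i.d. examples mixed with examples chosen by an adversary, and cannot tell which are which. It may abstain. It pays for every mistake and for every abstention on an i.i.d. example. We give the first polynomial-time, distribution-free learner for halfspaces in this model. Earlier learners either handle only the plane or are not known to run in time polynomial in the dimension.

We prove two main theorems. Both hold for an arbitrary unknown distribution on $\mathbb R^d$ and an adaptive adversary, and the error bounds do not depend on margin or bit complexity. With clean labels, our learner has total error $\widetilde O(d^{3/2}\sqrt T)$ over $T$ rounds, which is optimal in $T$ up to logarithmic factors. With Massart noise of rate $\eta$, it errs on an $\eta$-fraction of its predictions, up to $\widetilde O(d^{7/3}T^{2/3})$ additional mistakes and abstentions. Our starting point is the self-directed learner of Diakonikolas, Kontonis, Tzamos and Zarifis. We show that the right to abstain can replace the right to choose the order of the examples.

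## 1 Introduction

Sequential prediction is classically studied under one of two assumptions. If the examples are i.i.d., finite VC dimension suffices for learning. If an adversary chooses them, one needs finite Littlestone dimension [Lit88], which rules out even thresholds on the line. Goel, Hanneke, Moran and Shetty [GHMS23] proposed a model between the two. An adversary may insert any number of examples into an i.i.d. stream, and the learner may decline to predict on those examples for free.

**Definition 1 (Prediction with Adversarial Injections [GHMS23]).** Let $D$ be an unknown distribution on $\mathbb R^d$ and let $f:\mathbb R^d\to\{\pm1\}$ be an unknown member of a known class. In each round $t=1,\dots,T$:

- The adversary, who knows the entire past, either *injects* a point $x_t$ of its choice or declares the round *clean*. In a clean round, $x_t$ is a fresh draw from $D$.
- The learner sees $x_t$, but not the type of the round. It predicts $z_t\in\{\pm1\}$ or abstains.
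- If the learner predicted, it is shown the label $y_t=f(x_t)$.

Let $M$ be the number of predictions with $z_t\ne y_t$, and let $A$ be the number of abstentions in clean rounds. The *total error* is $M+A$.

**Remark 2 (Adaptivity and Feedback).** The adversary above is **adaptive**. An **oblivious** adversary fixes its injections in advance. The model of [GHMS23] also reveals labels after abstentions. Our algorithms do not need those labels, and our lower bound allows them.

**Halfspaces under Injections.** We study halfspaces $f(x)=\mathrm{sign}(w^*\cdot x+\theta)$, where $\mathrm{sign}(0)=1$. If $D$ is known, every VC class can be learned with error logarithmic in $T$ [GHMS23]. For unknown $D$, Edelman and Goel [EG26] obtained error $\widetilde O(T^{2/3})$ for halfspaces in the plane and asked about $d\ge3$. Yu and Blanchard [YB26] obtained sublinear error in every dimension, and their trade-offs were improved in [BEG+26].

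**The Computational Question.** The learners of [GHMS23, YB26, BEG+26] that cover halfspaces are designed for general classes. To our knowledge, none of them has an implementation in time polynomial in $d$, even when $D$ is known. The classical efficient algorithms do not fill this gap. The mistake bound of the perceptron depends on the margin, and that of cutting-plane methods depends on the bit complexity [MT94]. The adversary controls both, and can force $\Omega(T)$ mistakes using $T$-bit points on a line. This leaves the following question.

> *Can halfspaces be learned under adversarial injections in polynomial time, with no assumption on the distribution?*

We show that they can, even when the labels are noisy.

### 1.1 Our Results and Techniques

Our first result is for the model of Definition 1.

**Informal Theorem 3 (Clean Labels).** *There is a polynomial-time learner for halfspaces in $\mathbb R^d$ whose total error is $\widetilde O(d^{3/2}\sqrt T)$, for every distribution and every adaptive adversary.*

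More generally, for any $k\ge d^{3/2}\sqrt T$ the learner achieves $A=\widetilde O(k)$ and $M=\widetilde O(d^3T/k)$. The product of these bounds is optimal in $T$ up to logarithmic factors (Appendix B). We do not claim that the dependence on $d$ is optimal. The learner also tolerates adversarially wrong labels, at a cost of $\widetilde O(d^2)$ each.

We build on the self-directed learner for arbitrary datasets of Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ23]. That learner applies a Forster transform, after which an $\Omega(1/d)$-fraction of the points has large margin. It predicts the most confident points first, so every mistake has large margin and mistakes are few. It then removes the labeled points and repeats.

Our learner cannot order the examples, so it abstains on those for which it is not confident. The difficulty is that no stage of this process ever finishes: the adversary can return to an early stage at any time and change its hypothesis. We therefore use a weak learner that abstains only when it can *certify that the target has small margin*. The points of large true margin are then covered permanently, although the learner does not know which points they are.

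Our second result allows every label, in clean and injected rounds alike, to be flipped with an adversarially chosen probability of at most $\eta<1/2$.

**Informal Theorem 4 (Massart Noise).** *There is a polynomial-time learner with $M\le\eta P+\widetilde O(d^{7/3}T^{2/3})$ and $A=\widetilde O(d^{7/3}T^{2/3})$, where $P$ is the number of predictions it makes.*

The term $\eta P$ is unavoidable, since every label may be flipped with probability exactly $\eta$. Appendix C extends the first theorem to multiclass linear classifiers and to an unbounded horizon.

### 1.2 Related Work

For unknown $D$, [GHMS23] obtained error $\widetilde O(\sqrt T)$ for classes of VC dimension one, and [EG26] proved a matching lower bound. Appendix B adapts their construction to halfplanes. For oblivious injections, [BEG+26] gives tight trade-offs between mistakes and abstentions for VC classes. The results of [YB26, BEG+26] for adaptive injections cover classes of finite reduction dimension, which include halfspaces.

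Repeated Forster transforms [For02] were used before [DKTZ23] in point location [KLM18, HKLM20] and in PAC learning [DKT21, DTK22]. In those works the learner can query or sample labels, so it completes one stage before starting the next.

Our weak learner is built from the shallow-cut ellipsoid method [GLS88]. Cutting an ellipsoid only in directions where it is still wide is an idea from contextual pricing [CLP16]. The cutting direction in Section 3 is the reweighted LeakyReLU gradient developed for Massart noise in [DGT19, CKMY20, DKTZ24, CKST24]. Among these, [DKTZ24] treats adversarial sequences, under a margin assumption.

## 2 Learning with Clean Labels

We append a coordinate equal to $1$ to every example, and from now on write $d\ge2$ for the resulting dimension. Thus all examples lie in $\mathcal X=\{x\in\mathbb R^d:x_d=1\}$, and $f(x)=\mathrm{sign}(w^*\cdot x)$. Running times refer to rational examples of bit length at most $b$. The error bounds also hold for real examples. We first state the formal version of Informal Theorem 3.

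**Theorem 5 (Clean Labels).** *Let $k\ge1$ be an integer, let $\delta\in(0,1/2]$, and set $\Lambda=\ln(dT/\delta)$. Suppose that at most $C$ revealed labels differ from $f$, where $C$ is not known to the learner. Algorithm 1 runs in expected time $\mathrm{poly}(d,T,b)$, and with probability at least $1-\delta$,*
$$M=O\big((dT/k+C)\,d^2\log d\big),\qquad A=O\big(k\Lambda+(dT/k+C+1)\,d^2\Lambda^2\big).$$
*In particular, $k=\lceil d^{3/2}\sqrt{T\Lambda}\rceil$ gives $M+A=O\big(d^{3/2}\sqrt T\,\Lambda^{3/2}+Cd^2\Lambda^2\big)$.*

Definition 1 is the case $C=0$.

### 2.1 Roadmap of the Proof of Theorem 5

**Why the Margin-Perceptron Is Not Enough.** A direct adaptation of [DKTZ23] keeps a list of margin-perceptrons [DV04], each working in its own Forster coordinates. Each one predicts where its current hypothesis has large margin, and passes the other points down the list. A mistake changes the set of points that are passed down, and the later coordinates were computed for the old set. If we rebuild the rest of the list after each mistake, the mistake bounds of the stages multiply.

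**Certified Abstention.** We replace each perceptron by a *committee* of $2d$ vectors, placed along the axes of an ellipsoid that contains the target. The member with the largest margin predicts, provided that this margin is large. As in [DKTZ23], every mistake then has large margin, and there are only $O(d^2\log d)$ of them. If all members have small margin, then so does every vector in the ellipsoid, including the target.

**Boosting without Rebuilding.** Whenever the list abstains on $k$ past examples, we append a committee in the Forster coordinates of those examples. At least $k/(4d)$ of them have large true margin in these coordinates, so the list never abstains on them again. Hence at most $4dT/k$ committees are created.

**From Past Examples to Fresh Ones.** The abstention region always contains fewer than $k$ past examples, and therefore fewer than $k$ past *clean* examples. It is described by $O(d^2)$ real parameters per committee. Uniform convergence bounds its probability under $D$, however the adversary influenced its choice.

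We now define these objects. Let $\mathbb B$ be the Euclidean unit ball, and set
$$\gamma=\frac1{4d^2},\qquad K=32d^2\ln(2/\gamma).$$

**Definition 6 (Frame).** A *frame* for a multiset $U\subseteq\mathcal X$ consists of a subspace $V$ of dimension $r\ge1$ and a matrix $F\in\mathbb R^{d\times d}$ that is injective on $V$. With $\phi(x)=Fx/\|Fx\|_2$, we require:

1. $|U\cap V|\ge(r/d)\,|U|$.
2. For every unit vector $u\in F(V)$, the average of $(u\cdot\phi(x))^2$ over $x\in U\cap V$ is at least $1/(2r)$.

**Definition 7 (Committee).** A *committee* consists of a frame and an ellipsoid $E=c+B\mathbb B$, where $B$ is invertible. Its *members* are the $2d$ vectors $c\pm Be_i/(2d)$ for $i\in[d]$. It is *confident* on $x\in\mathcal X$ if $x\in V$ and some member $w$ satisfies $|w\cdot\phi(x)|\ge\gamma$.

The operation $\mathrm{Cut}(g)$, which shrinks the ellipsoid, is given in Lemma 11.

> **Algorithm 1: Learning Halfspaces under Injections**
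>
> **Input:** An integer $k\ge1$. Start with an empty list of committees.
>
> For $t=1,\dots,T$:
>
> 1. Let $U$ be the multiset of past examples $x_s$, $s<t$, on which no committee in the list is currently confident. If $|U|\ge k$, compute a frame for $U$, append a committee with this frame and with $c=0$, $B=2I$, and repeat this step.
> 2. Receive $x_t$. If no committee is confident on $x_t$, abstain and go to the next round.
> 3. Take the first confident committee. Let $p_t=\phi(x_t)$, and let $w$ be a member that maximizes $|w\cdot p_t|$. Predict $z_t=\mathrm{sign}(w\cdot p_t)$.
> 4. If $y_t\ne z_t$, apply $\mathrm{Cut}(-y_tp_t)$ to this committee. Delete the committee if it has been cut more than $K$ times.

### 2.2 Proof of Theorem 5

We use the following algorithmic form of Forster's theorem.

**Proposition 8 (Forster Decomposition [DKT21, DTK22]).** *Every nonempty finite multiset $U$ of nonzero points in $\mathbb R^d$ has a frame. For rational points of bit length $b$, a rational frame can be computed with high probability in time $\mathrm{poly}(|U|,d,b)$.*

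Both conditions of Definition 6 can be checked in polynomial time, so we may repeat the computation until it succeeds.

The next lemma is the soft-margin property used in [DKTZ23]. We state it so that it also covers examples on the decision boundary.

**Lemma 9 (Soft Margin).** *For every frame for $U$ there is a unit vector $u$, determined by $f$ and the frame, such that:*

1. *$f(x)\,(u\cdot\phi(x))\ge0$ for all $x\in V\cap\mathcal X$.*
2. *At least $|U|/(4d)$ points $x\in U\cap V$ satisfy $|u\cdot\phi(x)|\ge1/(2\sqrt d)$.*

*Proof.* If $w^*$ is not orthogonal to $V$, let $h(x)=w^*\cdot x$. Otherwise $f=1$ on $V\cap\mathcal X$, and we let $h(x)=x_d$. In both cases $h$ is a nonzero linear function on $V$, and $f(x)h(x)\ge0$ on $V\cap\mathcal X$. Since $F$ is injective on $V$, there is a unit vector $u\in F(V)$ such that $x\mapsto u\cdot Fx$ is a positive multiple of $h$ on $V$. This proves Item 1.

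The numbers $(u\cdot\phi(x))^2$ for $x\in U\cap V$ lie in $[0,1]$ and have average at least $1/(2r)$. So at least a $1/(4r)$-fraction of them are at least $1/(4r)\ge1/(4d)$. Item 2 follows from $|U\cap V|\ge(r/d)|U|$. ∎

We call $u$ the *target* of the committee. It is used only in the analysis. We next show that the members control the margin of the whole ellipsoid.

**Lemma 10 (Certified Abstention).** *Let $p\in\mathbb R^d$, and let $w$ be a member that maximizes $|w\cdot p|$. Every $v\in E$ satisfies*
$$|v\cdot p|\le2d^{3/2}\,|w\cdot p|.$$
*In particular, while $u\in E$, the committee is confident on every $x\in V\cap\mathcal X$ with $|u\cdot\phi(x)|\ge1/(2\sqrt d)$.*

*Proof.* We have $|w\cdot p|=|c\cdot p|+\|B^\top p\|_\infty/(2d)$. Therefore
$$|v\cdot p|\le|c\cdot p|+\|B^\top p\|_2\le|c\cdot p|+\sqrt d\,\|B^\top p\|_\infty\le2d^{3/2}|w\cdot p|.$$
For the second claim, take $v=u$ and note that $2d^{3/2}\gamma=1/(2\sqrt d)$. ∎

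The members lie close to the center, so cutting off any one of them reduces the volume. This is the standard shallow cut [GLS88], and we include a proof for completeness.

**Lemma 11 (Shallow Cut).** *Given $E$ and $g\ne0$, the operation $\mathrm{Cut}(g)$ returns an ellipsoid $E'$ such that $\mathrm{vol}(E')\le e^{-1/(32d)}\,\mathrm{vol}(E)$ and, for every member $w$,*
$$E'\supseteq\{v\in E:\ g\cdot v\le g\cdot w\}.$$
*It runs in polynomial time when given a positive multiple of $g$ with rational entries. After $i$ cuts starting from $2\mathbb B$, the entries of $c$ and $B$ have $O(i+\log d)$ bits.*

*Proof.* Let $\alpha=1/(2d)$. Apply an affine map that takes $E$ to $\mathbb B$ and turns the constraint $g\cdot v\le g\cdot w$ into $v_1\ge w_1$. The members now have norm $\alpha$, so the set to be kept lies in $\{v\in\mathbb B:v_1\ge-\alpha\}$. On this set,
$$\|v\|_2^2+\alpha(v_1+\alpha)(v_1-1)\le1.$$
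Completing the square with $s=\alpha(1-\alpha)/(2+2\alpha)$ shows that the set lies in the ellipsoid
$$(1+\alpha)(v_1-s)^2+\sum_{j>1}v_j^2\le1+\tfrac54\alpha^2 .$$
The squared ratio of its volume to that of $\mathbb B$ is
$$\frac{(1+5\alpha^2/4)^d}{1+\alpha}\le\exp\Big(\frac5{16d}-\frac1{2d}+\frac1{8d^2}\Big)\le e^{-1/(8d)}.$$

It remains to round. Write this ellipsoid as $c_1+B_1\mathbb B$ in the original coordinates. Let $\sigma$ be the least singular value of $B_1$, and let $\kappa=1/(100d^2)$. Choose dyadic $c'$ and $B'$ within $\kappa\sigma/4$ of $c_1$ and $(1+\kappa)B_1$, in Euclidean and operator norm respectively. Comparing support functions shows that $E'=c'+B'\mathbb B$ contains $c_1+B_1\mathbb B$, and that $B'\mathbb B\subseteq(1+2\kappa)B_1\mathbb B$. The volume ratio is thus at most $e^{-1/(16d)+1/(50d)}\le e^{-1/(32d)}$.

One cut changes the extreme singular values of $B$ by a factor of at most $4$, and moves the center by at most $2\|B\|$. This gives the bound on the bit length. ∎

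**Lemma 12 (Few Cuts).** *If every label that a committee receives agrees with $f$, then its ellipsoid always contains $u+\gamma\mathbb B$, and the committee is never deleted.*

*Proof.* The inclusion holds at the start. Suppose that member $w$ errs in round $t$. Then $y_t(w\cdot p_t)\le-\gamma$, while $y_t(u\cdot p_t)\ge0$ by Lemma 9. Every $v\in u+\gamma\mathbb B$ therefore satisfies $y_t(v\cdot p_t)\ge-\gamma\ge y_t(w\cdot p_t)$, so the cut keeps $v$. After $i$ cuts, comparing volumes gives $\gamma^d\le2^de^{-i/(32d)}$, that is, $i\le K$. ∎

Call a committee *sound* if it is never deleted and its ellipsoid contains its target throughout the run. The next two lemmas do not depend on how Step 4 chooses its cuts, and we use them again in Section 3.

**Lemma 13 (Boosting).** *Step 1 always terminates, and at most $4dT/k$ sound committees are created.*

*Proof.* Regard $U$ as a set of rounds. When a committee is created from $U$, let it *own* the rounds $s\in U$ with $x_s\in V$ and $|u\cdot\phi(x_s)|\ge1/(2\sqrt d)$. By Lemma 9 it owns at least $k/(4d)$ rounds. By Lemma 10 it is confident on their examples whenever $u\in E$. This holds at creation, so $|U|$ decreases with each repetition of Step 1.

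A sound committee stays confident on these examples for the rest of the run. The rounds it owns never return to $U$, so no later committee owns them. Hence the sound committees own disjoint subsets of $[T]$. ∎

**Lemma 14 (Few Clean Abstentions).** *Fix an integer $N\ge1$. With probability at least $1-\delta$, either more than $N$ committees are created or $A=O(k\Lambda+Nd^2\Lambda^2)$.*

*Proof.* Let $\mathcal G$ be the family of all sets $\{x\in\mathcal X:\text{no committee in }\mathcal L\text{ is confident on }x\}$, where $\mathcal L$ is any list of at most $N$ committees.

We first count the traces of $\mathcal G$. Write $V=\ker H$. A committee is described by the $q=3d^2+d$ entries of $(H,F,B,c)$. It is confident on $x$ exactly when $\|Hx\|_2^2=0$ and, for some member $w$,
$$(w\cdot Fx)^2-\gamma^2\|Fx\|_2^2\ge0.$$
For fixed $x$, these are $2d+1$ polynomials of degree at most $4$ in the parameters. By Fact 17, the confidence regions of single committees have at most $(300dn)^q$ traces on $n$ points. Hence $\ln\Pi_{\mathcal G}(2n)=O(Nd^2\Lambda)$ for all $n\le T$.

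Draw an i.i.d. sequence $X_1,\dots,X_T$ from $D$ in advance, and reveal $X_n$ in the $n$-th clean round. Apply Fact 18 to each prefix and take a union bound. With probability at least $1-\delta/2$, for all $n\in[T]$ and all $G\in\mathcal G$,
$$D(G)\le\frac{2\,|\{i\le n:X_i\in G\}|+O(Nd^2\Lambda)}{n}.\tag{1}$$

Let $G_t$ be the abstention region after Step 1 of round $t$. Set $\pi_t=D(G_t)$ if round $t$ is clean, and $\pi_t=0$ otherwise. Both $G_t$ and the type of the round are fixed before $x_t$ is drawn. So $\pi_t$ is the conditional expectation of the indicator $I_t$ of a clean abstention. The process $\exp\big(\sum_{s\le t}(I_s-(e-1)\pi_s)\big)$ is then a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$A\le2\sum_t\pi_t+\ln(2/\delta).$$

Suppose that both events hold and that at most $N$ committees are created. Then $G_t\in\mathcal G$, and by Step 1 it contains fewer than $k$ past examples. If round $t$ is clean and is preceded by $n\ge1$ clean rounds, (1) gives $\pi_t\le(2k+O(Nd^2\Lambda))/n$. The first clean round contributes at most $1$. Summing over $n$ proves the lemma. ∎

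#### 2.2.1 Putting Everything Together: Proof of Theorem 5

Each revealed label goes to a single committee. By Lemma 12, at most $C$ committees are not sound. By Lemma 13, at most $4dT/k+C$ committees are created in total. Each makes at most $K+1=O(d^2\log d)$ mistakes, which gives the bound on $M$. Lemma 14 with $N=\lceil4dT/k\rceil+C$ gives the bound on $A$.

Now let $k=\lceil d^{3/2}\sqrt{T\Lambda}\rceil$. If $T\ge d\Lambda$, the bound on $M+A$ follows by substitution. Otherwise it follows from $M+A\le T$.

Step 1 is repeated at most $T$ times per round. Frames are computed from the original examples, so their bit length is polynomial. Confidence can be tested with the rational expressions in the proof of Lemma 14. Steps 3 and 4 can use $Fx_t$ in place of $p_t$. Together with Lemma 11, this gives the running time. ∎

## 3 Learning with Massart Noise

We now let the adversary choose a rate $\eta_t\le\eta$ in every round, after seeing $x_t$ and $z_t$. Conditionally on everything so far, $y_t=-f(x_t)$ with probability $\eta_t$, and $y_t=f(x_t)$ otherwise. The learner knows $\eta<1/2$. Mistakes are counted against $y_t$, and $P$ denotes the number of predictions. The formal version of Informal Theorem 4 is as follows.

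**Theorem 15 (Massart Noise).** *Let $\epsilon\in[1/T,1]$, $\delta\in(0,1/2]$ and $\Lambda=\ln(dT/\delta)$. Algorithm 2 with $k=\lceil d^{7/2}\sqrt{T\Lambda/\epsilon}\rceil$ runs in expected polynomial time, and with probability at least $1-\delta$,*
$$M\le(\eta+\epsilon)P+O\big(d^{7/2}\sqrt{T/\epsilon}\,\Lambda^{3/2}\big),\qquad A=O\big(d^{7/2}\sqrt{T/\epsilon}\,\Lambda^{3/2}\big).$$
*In particular, $\epsilon=\min\{1,d^{7/3}T^{-1/3}\}$ bounds both $M-\eta P$ and $A$ by $O(d^{7/3}T^{2/3}\Lambda^{3/2})$.*

### 3.1 Roadmap of the Proof of Theorem 15

**Cutting on Accumulated Evidence.** A single mistake no longer shows that a member is wrong. We give each member a *ledger* of the rounds in which it predicted, and cut only when some ledger shows significantly more than an $\eta$-fraction of mistakes. A weighted sum of the examples in that ledger then separates the member from the target.

**Bounded Increments without a Margin.** Each example is weighted by the inverse of the member's margin. Concentration requires a bound on the ratio between the target's margin and the member's. Because the most confident member is the one that predicts, Lemma 10 bounds this ratio by $2d^{3/2}$.

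> **Algorithm 2: Learning Halfspaces under Injections and Massart Noise**
>
> **Input:** $k,\eta,\epsilon,\delta$. Set $\tau=\lceil d^3\ln(2T/\delta)/\epsilon\rceil$.
>
> Run Algorithm 1, giving each member of a new committee an empty ledger. Replace Step 4 by the following.
>
> 4. Add $t$ to the ledger $L$ of the member $w$ that predicted. Let $m(L)$ be the number of $s\in L$ with $z_s\ne y_s$. If $m(L)>(\eta+\epsilon)|L|+\tau$, apply $\mathrm{Cut}(g)$ with
> $$g=\sum_{s\in L}\big((1-2\eta)z_s-y_s\big)\frac{p_s}{|w\cdot p_s|},$$
> close all ledgers of this committee, and give its new members empty ledgers.

### 3.2 Proof of Theorem 15

Let $\rho=\epsilon\gamma/2$. The following lemma replaces Lemma 12.

**Lemma 16 (Noisy Cuts Keep the Target).** *With probability at least $1-\delta/2$, the ellipsoid of every committee contains $u+\rho\mathbb B$ throughout the run.*

*Proof.* Fix a round $t_0$. Consider the ledger whose first entry is $t_0$, provided that there is one and that its committee has $u\in E$ at that time. The ellipsoid and the member $w$ stay fixed while the ledger is open. For each round $s$ that enters it, set
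$$\xi_s=\big((1-2\eta)z_s-y_s\big)\frac{u\cdot p_s}{|w\cdot p_s|}.$$
Whether $s$ enters the ledger is determined before $y_s$ is drawn. Lemma 9 gives $f(x_s)(u\cdot p_s)=|u\cdot p_s|$. Conditionally on everything before $y_s$, the mean of $\xi_s$ is therefore
$$\frac{(1-2\eta)\,z_s\,(u\cdot p_s)-(1-2\eta_s)\,|u\cdot p_s|}{|w\cdot p_s|}\le0.$$
By Lemma 10, the two possible values of $\xi_s$ differ by at most $4d^{3/2}$. Let $\lambda=\epsilon/(2d^3)$. By Hoeffding's lemma, the conditional mean of $e^{\lambda\xi_s}$ is at most $e^{2d^3\lambda^2}=e^{\lambda\epsilon}$. Hence $\exp\big(\lambda\sum_{s\in L}(\xi_s-\epsilon)\big)$ is a supermartingale as the ledger grows. By the maximal inequality for nonnegative supermartingales,
$$\sum_{s\in L}\xi_s\le\epsilon|L|+2\tau\quad\text{at all times},\tag{2}$$
except with probability $e^{-2\lambda\tau}\le\delta/(2T)$. Take a union bound over $t_0$, and assume that (2) holds for all these ledgers.

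We now argue by induction on the cuts. Every initial ellipsoid contains $u+\rho\mathbb B$. Consider a cut triggered by the ledger $L$ of a member $w$. By the induction hypothesis, (2) applies to $L$. Since $z_s=\mathrm{sign}(w\cdot p_s)$,
$$g\cdot w=\sum_{s\in L}(1-2\eta-y_sz_s)=2\big(m(L)-\eta|L|\big)>2\epsilon|L|+2\tau.$$
In particular, $g\ne0$. Also $\|g\|_2\le2|L|/\gamma$, because every prediction has margin at least $\gamma$. So for $v\in u+\rho\mathbb B$, inequality (2) gives
$$g\cdot v\le\sum_{s\in L}\xi_s+\rho\|g\|_2\le2\epsilon|L|+2\tau<g\cdot w.$$
By Lemma 11, the cut keeps $u+\rho\mathbb B$. ∎

#### 3.2.1 Putting Everything Together: Proof of Theorem 15

On the event of Lemma 16 all committees are sound, so there are at most $4dT/k$ of them by Lemma 13. Comparing volumes, each is cut at most $32d^2\ln(2/\rho)=O(d^2\Lambda)$ times. Each therefore opens $O(d^3\Lambda)$ ledgers.

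Every prediction lies in exactly one ledger, and every ledger satisfies $m(L)\le(\eta+\epsilon)|L|+\tau+1$. Summing over the ledgers gives
$$M\le(\eta+\epsilon)P+O\Big(\frac{dT}{k}\cdot d^3\Lambda\cdot\frac{d^3\Lambda}{\epsilon}\Big).$$
Lemma 14, with $N=\lceil4dT/k\rceil$ and failure probability $\delta/2$, gives
$$A=O\big(k\Lambda+(dT/k+1)\,d^2\Lambda^2\big).$$
Substituting $k$ proves both bounds when $T\ge d\Lambda$. Otherwise they follow from $M,A\le T$.

Finally, $p_s/|w\cdot p_s|=Fx_s/|w\cdot Fx_s|$ is rational. So for rational $\eta$ and $\epsilon$, the running time is bounded as in Theorem 5. ∎

## References

- [AST93] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- [BEG+26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
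- [CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
- [CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.
- [CLP16] M. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *EC*, 2016.
- [DGT19] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- [DKT21] I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.
- [DKTZ23] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. *COLT*, 2023.
- [DKTZ24] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv preprint, 2024.
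- [DTK22] I. Diakonikolas, C. Tzamos, and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008, 2022.
- [DV04] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*, 2004.
- [EG26] E. Edelman and S. Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- [GHMS23] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- [GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
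- [HKLM20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. *FOCS*, 2020.
- [KLM18] D. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- [MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- [YB26] J. Yu and M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

## Appendix

### A Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and let $e_i$ be the $i$-th coordinate vector. The notation $\widetilde O$ hides logarithmic factors. The *trace* of a set on a finite collection of points is its intersection with that collection. For a family $\mathcal G$ of sets, $\Pi_{\mathcal G}(n)$ is the largest number of distinct traces of $\mathcal G$ on $n$ points. We use two standard facts.

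**Fact 17 (Sign Patterns [War68, GJ95]).** *Any $m$ real polynomials of degree at most $4$ in $q$ variables realize at most $(100m)^q$ sign patterns in $\{-,0,+\}^m$.*

**Fact 18 (Relative Deviations; Vapnik and Chervonenkis, see [AST93]).** *Let $X_1,\dots,X_n$ be i.i.d. from $D$. With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies*
$$D(G)\le\frac{2\,|\{i:X_i\in G\}|+4\ln\big(4\Pi_{\mathcal G}(2n)/\delta\big)}{n}.$$

Our families are semialgebraic, so they meet the measurability conditions of Fact 18.

### B Every Learner for Halfplanes Has Error $\Omega(\sqrt T)$

Edelman and Goel [EG26] proved an $\Omega(\sqrt T)$ lower bound for a class of VC dimension one. We adapt their construction to halfspaces in $\mathbb R^2$.

**Proposition 19.** *Let $a\ge1$ be an integer. Suppose that a learner for halfplanes has $\mathbf E[A]\le a$ for every target, distribution and oblivious adversary. Then on some instance $\mathbf E[M]\ge\frac18\lfloor T/(16a)\rfloor$. This holds even if the learner is computationally unbounded and sees every label.*

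*Proof.* Let $\Omega$ be a nonempty open set of affine functions on the plane, and let $S$ be an integer. We claim that there are points $q_1,\dots,q_S$ and nonempty open sets $\Omega_1,\dots,\Omega_S\subseteq\Omega$ such that every function in $\Omega_s$ is positive on $q_s$ and negative on the other points.

To see this, take a nonconstant $h\in\Omega$ and choose affine coordinates $(\alpha,h)$ on the plane. Let $q_s=(s,-\kappa s^2)$. The function $h+\kappa(2s\alpha-s^2+1/2)$ equals $\kappa\big(1/2-(s-s')^2\big)$ at $q_{s'}$. For small $\kappa>0$ all these functions lie in $\Omega$, and we take small neighborhoods of them.

Let $n=16a$, and form $\lfloor T/n\rfloor$ blocks of $n$ rounds. Start with $\Omega$ equal to the set of all affine functions. In each block:

1. Apply the claim to $\Omega$. Choose $s^*\in[S]$ and $J\in[n]$ uniformly and independently.
2. Present $q_{s^*}$ in position $J$. In the other positions, present independent uniform draws from the remaining $S-1$ points.
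3. Replace $\Omega$ by $\Omega_{s^*}$.

The target is the sign of a function in the final $\Omega$, and leftover rounds are filled by injections. We take $S$ so large that the points of a block are distinct with probability at least $1/2$.

Fix a block. Condition on every $s^*$, every $J$, and the points of all other blocks. The result is a legal oblivious instance whose clean rounds are the positions other than $J$ in this block. So the expected number of abstentions in those positions is at most $a$.

Fix a position $j\le n/2$, and condition on the first $j$ points of the block being distinct. Whether $J=j$ or $J>j$, these points form a uniformly random sequence of distinct points, and the first $j-1$ labels are negative. The learner's output in position $j$ thus has the same distribution in both cases. Let $r_j$ be the probability that this output is an abstention.

Together with distinctness, the two cases have probability at least $1/(2n)$ and $1/4$ respectively. The label is positive in the first case and negative in the second. Hence position $j$ is a mistake with probability at least $(1-r_j)/(2n)$, and a clean abstention with probability at least $r_j/4$. It follows that $\sum_{j\le n/2}r_j\le4a=n/4$. The block therefore contributes at least $(n/2-n/4)/(2n)=1/8$ expected mistakes.

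Summing over the blocks and fixing the worst outcome of the random choices proves the proposition. ∎

### C Extensions

**Corollary 20 (Multiclass Linear Classifiers).** *Let $f(x)=\arg\max_{i\in[Q]}w_i^*\cdot x$, with ties broken toward the smaller index. With clean labels, there is a polynomial-time learner whose total error is $\widetilde O(Q^2d^{3/2}\sqrt T)$ with high probability.*

*Proof.* For each pair $i<j$, run a copy of Algorithm 1 for the halfspace $\mathrm{sign}((w_i^*-w_j^*)\cdot x)$, and show it every example. Abstain if some copy abstains. Otherwise, output a label that wins all its predicted comparisons, or any label if there is none.

After a mistake, the true label has lost some predicted comparison. Run Step 4 for that copy only. In all other cases, skip Step 4. Every mistake is then charged to a cut made with a correct label. Lemmas 12, 13 and 14 remain valid when updates are skipped, and we sum their bounds over the pairs. ∎

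With unlabeled samples from $D$, the mistake bound no longer depends on the horizon. This is a worst-order counterpart of the strong learner of [DKTZ23].

**Corollary 21 (Unbounded Horizon).** *Suppose that labels are clean and that the learner receives $n=\widetilde O\big(d^3/\epsilon^2+\log(1/\delta)/\epsilon\big)$ unlabeled samples from $D$. There is a polynomial-time learner that makes $O(d^3\log(d)/\epsilon)$ mistakes on any infinite sequence. With probability at least $1-\delta$, its abstention region has $D$-measure at most $\epsilon$ at all times.*

*Proof.* Run Algorithm 1 with the $n$ samples in place of the past examples in Step 1, and with $k=\lceil\epsilon n/4\rceil$. By Lemma 12 and the proof of Lemma 13, at most $4dn/k\le16d/\epsilon$ committees are created, and each makes at most $K$ mistakes.

The abstention region always contains at most $\epsilon n/4$ samples. By Fact 18 and the trace count in Lemma 14, its measure is at most
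$$\frac\epsilon2+O\Big(\frac{(d^3/\epsilon)\log(dn)+\log(1/\delta)}{n}\Big)\le\epsilon.\qquad∎$$
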